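# The Exact Cost of Hidden Human-Like Spans: Theory and Universal Detection Enhancement

Claude

*Autonomous unpublished manuscript*

**Abstract.** A detector of machine-generated texts (MGTs) knows neither which model wrote a text nor which of its spans are human-like. Existing theory of such spans fixes one generator and relies on an idealized filter. We determine what the spans cost without either assumption. Suppose that human sentences are independent and that a hidden proportion $\alpha$ of the machine sentences is rewritten in a human-like way. Take any detector that is shown a random proportion $\gamma$ of the original sentences. If $\gamma<\varphi(\alpha):=1-\alpha+\alpha\ln\alpha$, we convert it into a detector that reads only the mixed text and, as the false positive rate tends to zero, loses no power on any machine text. This constant is optimal. Consequently, hidden spans multiply the sentence complexity of any family of generators by at most $1/\varphi(\alpha)$ asymptotically, and we characterize all the ways in which the complexity can depend on $\alpha$. For Markov human text with two passes of in-context rewriting, the worst-case rate has order $(1-\alpha)^6$. The conversion is model-agnostic and training-free, although it takes exponential time in general.

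**Index Terms:** Machine-generated text detection, hidden human-like spans, sentence complexity, comparison of channels

## I. Introduction

Large language models now write text that is used in news, correspondence and coursework, often without disclosure. Detectors must therefore recognize machine-generated texts (MGTs) from many models, including models unseen in training, while rarely accusing a human. Wu, Cheung, Han and Lian [1] identified a further obstacle: a text written entirely by a machine can contain spans that look human.

The theory of this problem follows two lines. (1) Separation-based analyses bound the required number of sentences through the distance between one human and one machine distribution [1]–[3]. In [1], a proportion $\alpha$ of human-like spans enters through a factor $(1-\alpha)^{-2}$. (2) Robust tests protect a given token-level score against edits [4], [5].

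Neither line covers an arbitrary detector facing an unknown generator. Such a detector may rely on a relation among $k$ sentences, and $k$ given sentences avoid all human-like spans with probability only $(1-\alpha)^k$. It is thus unclear whether the spans cost a bounded factor at all. We ask three questions.

- **RQ1:** How much of the power of an oracle filter can be recovered when the spans stay hidden?
- **RQ2:** How can sentence complexity depend on $\alpha$ when the generator is unknown?
- **RQ3:** Can one procedure give the optimal guarantee to every detector?

The answers are governed by
$$\varphi(x)=1-x+x\ln x,$$
which satisfies $\tfrac12(1-\alpha)^2\le\varphi(\alpha)\le(1-\alpha)^2$ on $[0,1]$. We make the following contributions.

- **We find the exact rate at which an oracle filter becomes unnecessary (Section III-B).** The result holds for every detector and every individual machine text, so it needs no model of the generator.
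- **We characterize all sentence complexity curves (Section III-C).** A function $N(\alpha)$ occurs if and only if $(1-\alpha)N(\alpha)$ is nondecreasing and $\varphi(\alpha)N(\alpha)$ is nonincreasing.
- **We treat dependent human text (Section III-D).** A length-independent rate survives for Markov chains without any mixing condition, but its exponent changes from 2 to 6.
- **We construct a universal stacked enhancement (Section IV).** It has finite-length guarantees, and its variants handle an unknown proportion or an unknown human distribution.

## II. Related Work

We review work on detection limits, on robust detection, and on the comparison of channels.

Detection limits were related to total variation in [2] and to text length in [3]. The closest work [1] adds hidden human-like spans. It bounds the sentence complexity for a fixed pair of distributions, analyzes an idealized filter, and evaluates a hard-EM substitute empirically. We take from it the model, the comparison with a filter, and the goal of model-agnostic enhancement. However, the complexity of testing against a family of generators is not determined by the distances of its members from human text.

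Robust detection builds on Huber's clipped likelihood ratio [6]. Li, Chakraborty and Tewari [4] find the contamination level at which a fixed Markov generator becomes undetectable, and they analyze clipping for additive scores. Their contamination is adversarial, and they leave the required text length open. Watermarks under human edits are treated in [5], and token filtering in [7]. Under adversarial contamination, a small change in its level can change sample complexity polynomially [8]. Theorem 2 excludes such jumps for human-like spans.

Comparison of channels goes back to Körner and Marton [9]. The tensorization of such comparisons, and upper bounds for noisy channels in terms of erasures, are well known [10], [11]. In our direction, Nair [12] showed that, under uniform input, a binary symmetric channel dominates an erasure channel of smaller capacity. This evaluates our rate for a uniform binary alphabet. Infima of divergence ratios are studied as expansion coefficients in [13]. Our proofs use the tensorization idea, Le Cam's principle of building tests from Hellinger-type affinities [14], and the truncated second moment argument [15]. What we add is the sharp constant for all human distributions and rewriting channels, its exact meaning for detectors, the classification of complexity curves, and the Markov case.

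## III. The Exact Cost of Hidden Human-Like Spans

In this section, we formalize the problem and then answer RQ1 and RQ2. All proofs are in the Supplementary Material.

### A. Formalization of MGT Detection

**Text Data Definition.** Let $\mathcal S$ be a finite sentence space with at least two elements. Let $h$ be the human sentence distribution, with $h_{\min}=\min_y h(y)>0$. Until Section III-D, a human text has law $h^{\otimes n}$. A "sentence" may also be a longer sequence with arbitrary internal dependence. A machine text is any $\mathbf x\in\mathcal S^n$.

A channel $W$ is a Markov kernel. We write $qW$ for its output law on input law $q$, and $Wv(x)$ for the mean of $v$ on input $x$. The *mixed text* is obtained by passing the sentences of $\mathbf x$ independently through a channel $W$ with $hW=h$.

Our main example is as follows. Let $\mu(u\mid x)$ be any channel from sentences to a finite set of meanings, and let $d=h\mu$. A human-like rewrite draws a meaning of $x$ and then a human sentence with that meaning:
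$$K(x,y)=\sum_u\mu(u\mid x)\frac{h(y)\mu(u\mid y)}{d(u)}.$$
The *rewriting channel* of proportion $\alpha\in[0,1)$ is
$$W_\alpha=\beta I+\alpha K,\qquad \beta:=1-\alpha .$$
With a single meaning, $K(x,\cdot)=h$. We call this case *replacement*. It is the model of [1] with random span positions; fixed positions are treated in Theorem 5.

**Problem Definition.** A detector is a $[0,1]$-valued function giving the probability of the verdict "machine". Its mean when the original text is $\mathbf x$ is $\mathrm{TPR}_{\mathbf x}$. Its mean when the original text is human is $\mathrm{FPR}$.

The *$\gamma$-oracle* shows each sentence independently with probability $\gamma$, and shows a blank $*$ otherwise. A perfect filter, which blanks exactly the rewritten sentences, is the $(1-\alpha)$-oracle.

We call the $\gamma$-oracle *dispensable* if the following holds. For every sequence of detectors $f_j$ reading its output, on texts of any lengths, with $\mathrm{FPR}(f_j)\to0$, there are detectors $F_j$ reading only the mixed text such that
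$$\mathrm{FPR}(F_j)\to0,\qquad \mathrm{TPR}_{\mathbf x}(F_j)\ge\mathrm{TPR}_{\mathbf x}(f_j)-o(1)\quad\text{uniformly in }\mathbf x .$$

### B. The Value of Oracle Filtering

Let $D$ denote the Kullback–Leibler divergence.

**Theorem 1 (Exact Oracle Rate under IID Setting).** *Let $hW=h$ and*
$$\gamma^*=\inf_{q\ne h}\frac{D(qW\|h)}{D(q\|h)} .$$
*The $\gamma$-oracle is dispensable if $\gamma<\gamma^*$, and is not dispensable if $\gamma>\gamma^*$. Every rewriting channel $W_\alpha$ has $\gamma^*\ge\varphi(\alpha)$. For replacement,*
$$\varphi(\alpha)\le\gamma^*\le(1+2h_{\min})\,\varphi(\alpha).$$

The proof is in Section S-III. Since $h_{\min}\le1/|\mathcal S|$, the rate for replacement is essentially $\varphi(\alpha)$ for every human distribution on a large sentence space. Since the guarantee holds for each $\mathbf x$, it also holds for every generator, however its sentences depend on one another.

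### C. Sentence Complexity under Unknown Generators

Let $\mathcal M$ be any family of machine sentence distributions. Under replacement, define
$$\mathrm{Risk}(n,\alpha)=\inf_F\Big\{\mathbb E_{h^{\otimes n}}F+\sup_{m\in\mathcal M}\mathbb E_{(\alpha h+\beta m)^{\otimes n}}(1-F)\Big\}.$$
Let $n(\alpha)$ be the least $n$ with risk at most $1/3$.

Exact constants require a sequence of problems $(\mathcal S_j,h_j,\mathcal M_j)$ and a scale $t_j\to\infty$. The sequence has *complexity curve* $N:[0,1)\to(0,\infty)$ if, for every $\alpha$, $\mathrm{Risk}_j(\lceil ct_j\rceil,\alpha)$ tends to $0$ for $c>N(\alpha)$ and to $1$ for $0<c<N(\alpha)$.

**Theorem 2 (Sentence Complexity for Arbitrary Generator Families).**

1. *There is a universal constant $C$ such that $n(\alpha)\le C\,n(0)/(1-\alpha)^2$ for all $h$, $\mathcal M$ and $\alpha$.*
2. *Let $0\le\alpha_0<\alpha<1$ and $c>\varphi(\alpha_0)/\varphi(\alpha)$. If $k_j\to\infty$ and $\mathrm{Risk}_j(k_j,\alpha_0)\to0$, then $\mathrm{Risk}_j(\lceil ck_j\rceil,\alpha)\to0$.*
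3. *A function $N:[0,1)\to(0,\infty)$ is a complexity curve if and only if $(1-\alpha)N(\alpha)$ is nondecreasing and $\varphi(\alpha)N(\alpha)$ is nonincreasing.*

The proof is in Section S-IV. The first part extends the order $(1-\alpha)^{-2}$ of [1] from one generator to all families, with no logarithmic loss. The third part gives
$$\frac{N(0)}{1-\alpha}\le N(\alpha)\le\frac{N(0)}{\varphi(\alpha)},$$
and shows that both extremes occur. The left side is the complexity with a perfect filter, which leaves about $(1-\alpha)n$ pure sentences. Hence the largest possible benefit of perfect filtering is exactly the factor $(1-\alpha)/\varphi(\alpha)$.

### D. Dependent Human Sentences

Now let the human text be a Markov chain with positive, possibly position-dependent, probabilities. A human-like span should fit its context. We therefore let $K_i$ resample sentence $i$ from its human conditional law given its current neighbors. The mixed text is obtained by applying $\beta I+\alpha K_i$ at every odd position and then at every even position. This preserves the human law.

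**Theorem 3 (Oracle Rate under Non-IID Setting).** *Let $0<\alpha<1$. For every such chain, the $\gamma$-oracle is dispensable if $\gamma<\varphi(\alpha)^3/9$. There are a chain and a constant $C$, both independent of $\alpha$, for which it is not dispensable if $\gamma>C(1-\alpha)^6/\alpha^2$.*

The proof is in Section S-V. The worst-case rate thus has order exactly $(1-\alpha)^6$ as $\alpha\to1$. Informally, the evidence in a sentence is recovered together with that in its two neighbors, and each of the three costs a factor $\varphi(\alpha)$.

## IV. Proposed Method

The positive results above come from one construction, which answers RQ3. It transforms the detector one sentence at a time and never estimates the span positions.

### A. Theory-motivated Enhancement Principle

Fix $p>0$ and put
$$s=\frac p{1+p},\qquad \varphi_p(x)=1+px-(1+p)x^s .$$
Then $\varphi_1(x)=(1-\sqrt x)^2$, and $\varphi_p\to\varphi$ as $p\to\infty$.

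Let $A$ and $B$ be finite channels with a common input set, and let $q_0$ be a positive reference law on that set. Outputs that never occur are discarded. We write $A\succeq B$ if, for every positive function $v$ of the output of $B$, there is a positive function $V$ of the output of $A$ with
$$AV(x)\le Bv(x)\ \text{ for all }x,\qquad \mathbb E_{q_0A}V^{-p}\le\mathbb E_{q_0B}\,v^{-p}. \tag{1}$$
Here $v$ is a humanness score. The first inequality keeps machine inputs from scoring higher on average. The second keeps human inputs from scoring too low. The relation passes from sentences to texts, which gives the following guarantee.

**Theorem 4 (Finite-Length Guarantee of the Stacked Detector).** *Let $0\le\alpha_0<\alpha<1$ and $\gamma\le\varphi_p(\alpha)/\varphi_p(\alpha_0)$. Let $f$ read the result of applying $W_{\alpha_0}$ and then the $\gamma$-oracle. Suppose $\mathrm{FPR}(f)\le a$ with $a>0$, and put $\eta=a^{1/(1+p)}$. Then there is a detector $F$ reading the text mixed by $W_\alpha$ such that*
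$$\mathrm{FPR}(F)\le\sqrt{2\eta/p},\qquad \mathrm{TPR}_{\mathbf x}(F)\ge\mathrm{TPR}_{\mathbf x}(f)-\eta\quad\text{for all }\mathbf x. \tag{2}$$

The proof is in Section S-II. The bounds involve neither the text length nor the size of the sentence space. The case $\alpha_0>0$ covers detectors that already tolerate some human-like spans.

### B. Instantiation via Stacked Clipping

For replacement, each step has a closed form up to one scalar.

**Algorithm 1: Stacked Clipping**

1. Set $V_0=1-f+\eta$.
2. For $i=1,\dots,n$, and for each value of the other arguments, let $v$ be $V_{i-1}$ as a function of its $i$-th argument.
   - Average over the oracle: $\bar v=(1-\gamma)v(*)+\gamma W_{\alpha_0}v$.
   - Clip: $u=\min(\bar v,c)$.
   - Undo the replacement: $V_i=(u-\alpha\mathbb E_hu)/(1-\alpha)$.

   The level $c$ is chosen so that $V_i>0$ and $\mathbb E_hV_i^{-p}\le(1-\gamma)v(*)^{-p}+\gamma\mathbb E_hv^{-p}$. Lemmas 1 and 4 show that it exists.
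3. Output $F=\max(1-V_n,0)$.

Each layer limits how human a single sentence can make the text appear. This resembles the filtering in [1] and the clipping in [4], but here the level depends on the rest of the text and $f$ is arbitrary.

### C. Framework Analysis

*1) Validity under Unknown Parameters.* In the setting of Section III-C, neither the exact proportion nor the human distribution is essential.

**Theorem 5 (Validity under Unknown Proportion or Human Distribution).**

1. *Let $F$ read $n$ sentences, with FPR at most $a$ and miss probability at most $b$ under $(\alpha h+\beta m)^{\otimes n}$ for all $m\in\mathcal M$. For every $n'>n$, some detector on $n'$ sentences has FPR at most $16a$ and miss probability at most $2b\sqrt{\pi n'/(n'-n)}$. The latter holds whenever the sentences are independent, an arbitrary fixed set of at most $\alpha n'$ of them follows $h$, and the rest follow one $m\in\mathcal M$.*
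2. *Let $f:\mathcal S^k\to[0,1]$, $\epsilon\in(0,1)$, $R=\lceil288\ln(2/\epsilon)\rceil$ and $n\ge64Rk/\beta^2$. There is a detector, independent of $h$ and $m$, that reads $n$ test sentences and $n$ independent reference sentences from $h$. Its FPR is at most $\epsilon$ for every $h$. Its miss probability under $(\alpha h+\beta m)^{\otimes n}$ is at most $\epsilon$ whenever $\mathbb E_{m^{\otimes k}}f-\mathbb E_{h^{\otimes k}}f\ge1/3$.*

The proof is in Section S-VI. By the first part, Theorem 2(2) keeps its constant when the positions are arbitrary and only an upper bound on the proportion is known.

*2) Time Complexity.* Algorithm 1 takes time exponential in $n$. Under a standard assumption, no universal enhancement runs in polynomial time. Let $h$ be uniform on $\mathbb F_2^{d+1}$, and let $m_\sigma$ be uniform on the pairs $(z,\langle z,\sigma\rangle)$. Gaussian elimination detects every $m_\sigma$ from $2d$ pure sentences with FPR at most $2^{-d}$. After replacement, the task is the decision version of learning parity with noise $\alpha/2$ [16], which is conjectured to be hard.

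## V. Numerical Illustration

Table I evaluates the factors in Theorem 2. These are values of formulas; we report no experiments.

**Table I. Effect of hidden spans on sentence complexity.**

| $\alpha$ | 0.01 | 0.1 | 0.2 | 0.5 | 0.9 |
|---|---|---|---|---|---|
| Smallest cost, $1/(1-\alpha)$ | 1.01 | 1.11 | 1.25 | 2 | 10 |
| Factor $(1-\alpha)^{-2}$ in [1] | 1.02 | 1.23 | 1.56 | 4 | 100 |
| Largest cost, $1/\varphi(\alpha)$ | 1.06 | 1.49 | 2.09 | 6.52 | 193 |
| Largest benefit of a perfect filter | 1.05 | 1.34 | 1.67 | 3.26 | 19.3 |

When human-like spans are rare, even a perfect filter saves the optimal detector little text. Within this model, a larger saving shows that the original detector was suboptimal.

## VI. Conclusion

For independent human sentences, we have determined the exact worst-case cost of hidden human-like spans and every complexity curve that they can produce. One training-free construction attains the optimal rate for all detectors. For Markov human text we have found the worst-case order under two-pass rewriting, but not its constant. Our model excludes insertions, deletions, and generators that react to the rewritten sentences. It remains to find broad classes of detectors for which the enhancement is efficient.

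## References

[1] C. Wu, Y.-m. Cheung, B. Han, and D. Lian, "Hidden human-like nature of machine-generated texts: Theory and detection enhancement," arXiv:2605.23190, 2026.

[2] V. S. Sadasivan et al., "Can AI-generated text be reliably detected?" arXiv:2303.11156, 2023.

[3] S. Chakraborty et al., "Position: On the possibilities of AI-generated text detection," in *Proc. ICML*, 2024.

[4] J. Li, S. Chakraborty, and A. Tewari, "Robust detection of LLM-generated text under contamination," arXiv:2609.29935, 2026.

[5] X. Li, F. Ruan, H. Wang, Q. Long, and W. J. Su, "Robust detection of watermarks for large language models under human edits," arXiv:2411.13868, 2024.

[6] P. J. Huber, "A robust version of the probability ratio test," *Ann. Math. Statist.*, vol. 36, 1965.

[7] X. Han, L. Xu, and M. Cai, "When less is more: Understanding when token filtering helps and fails in AI-generated text detection," arXiv:2608.29903, 2026.

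[8] S. Vallinayagam, A. Pensia, and V. Jog, "On the sample complexity of robust binary hypothesis testing," arXiv:2605.24741, 2026.

[9] J. Körner and K. Marton, "Comparison of two noisy channels," in *Topics in Information Theory*, 1977.

[10] Y. Polyanskiy and Y. Wu, "Strong data-processing inequalities for channels and Bayesian networks," in *Convexity and Concentration*, 2017.

[11] A. Samorodnitsky, "On the entropy of a noisy function," *IEEE Trans. Inf. Theory*, vol. 62, 2016.

[12] C. Nair, "Capacity regions of two new classes of 2-receiver broadcast channels," arXiv:0901.0595, 2009.

[13] P. Belzig, L. Gao, G. Smith, and P. Wu, "Reverse-type data processing inequality," arXiv:2411.19890, 2024.

[14] L. Le Cam, *Asymptotic Methods in Statistical Decision Theory*. Springer, 1986.

[15] Y. I. Ingster and I. A. Suslina, *Nonparametric Goodness-of-Fit Testing under Gaussian Models*. Springer, 2003.

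[16] A. Blum, A. Kalai, and H. Wasserman, "Noise-tolerant learning, the parity problem, and the statistical query model," *J. ACM*, vol. 50, 2003.

[17] G.-C. Rota, "An 'Alternierende Verfahren' for general positive operators," *Bull. Amer. Math. Soc.*, vol. 68, 1962.

[18] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed. Wiley, 2006.

## Supplementary Material

For laws $q$ and $q'>0$, write
$$\Delta_p(q\|q')=\mathbb E_{q'}\varphi_p(q/q')=(1+p)\big(1-\mathbb E_{q'}(q/q')^s\big).$$
Likewise $D(q\|q')=\mathbb E_{q'}\varphi(q/q')$. Applying the $\gamma$-oracle to one sentence multiplies both divergences by $\gamma$.

### S-I. The Stacked Construction

**Lemma 1 (One layer).** *If $\Delta_p(qA\|q_0A)\ge\Delta_p(qB\|q_0B)$ for all $q$, then $A\succeq B$. If $A$ is replacement with $\alpha>0$ and $q_0=h$, one can take $AV=\min(Bv,c)$ for a constant $c$.*

*Proof.* Put $\rho_q=qA/q_0A$ and $\Gamma(q)=\mathbb E_{q_0A}\rho_q^s$. Choose $q$ to maximize the continuous function
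$$s^{-1}\ln\Gamma(q)-\ln\mathbb E_q[Bv],$$
and write $\rho=\rho_q$ and $\Gamma=\Gamma(q)$.

We have $\rho>0$. Indeed, if $\rho(y)=0$, then
$$\Gamma((1-t)q+tq_0)\ge(1-t)^s\Gamma+(q_0A)(y)\,t^s .$$
For small $t$, this gain of order $t^s$ exceeds the losses of order $t$, which contradicts maximality.

The derivative toward the point mass at $x$ is nonpositive. This reads
$$\frac{A\rho^{s-1}(x)}{\Gamma}\le\frac{Bv(x)}{\mathbb E_q[Bv]} .$$
Hence $V=\lambda\rho^{s-1}$, with $\lambda=\mathbb E_q[Bv]/\Gamma$, satisfies $AV\le Bv$. Since $p(1-s)=s$, we have $\mathbb E_{q_0A}V^{-p}=\lambda^{-p}\Gamma$.

Let $r=qB/q_0B$. The hypothesis and Hölder's inequality under $q_0B$ give
$$\Gamma\le\mathbb E r^s\le(\mathbb E\,rv)^s(\mathbb Ev^{-p})^{1-s}=(\lambda\Gamma)^s(\mathbb Ev^{-p})^{1-s}.$$
So $\lambda^{-p}\Gamma\le\mathbb Ev^{-p}$, which proves (1).

For replacement, $\rho=\alpha+\beta q/h\ge\alpha$. Thus $AV\le c:=\beta\lambda\alpha^{s-1}+\alpha\mathbb E_hV$, with equality outside the support of $q$. On the support, $AV=Bv$, because $\mathbb E_q[AV]=\lambda\Gamma=\mathbb E_q[Bv]$. Hence $AV=\min(Bv,c)$. Solving for $V$ gives the formula in Algorithm 1. ∎

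**Lemma 2 (Stacking).** *The relation $\succeq$ is transitive. It holds if $B$ is $A$ followed by another channel. If $A_i\succeq B_i$ for each $i$, then $\bigotimes_iA_i\succeq\bigotimes_iB_i$ under the product reference law.*

*Proof.* Transitivity is immediate. If $B=AT$, take $V=Tv$ and use Jensen's inequality.

For products, let $V_0=v$. Obtain $V_i$ from $V_{i-1}$ by applying (1) in coordinate $i$, separately for each value of the other coordinates. Then $V_i$ reads outputs of $A_1,\dots,A_i,B_{i+1},\dots,B_n$. These outputs are independent, both for a fixed input and under the reference law. Averaging (1) over the other coordinates shows that both expectations are nonincreasing in $i$. ∎

**Lemma 3 (From scores to detectors).** *Let $A\succeq B$, and let $f$ be a detector with $\mathbb E_{q_0B}f\le a$, where $a>0$. Put $\eta=a^{1/(1+p)}$. Let $V$ satisfy (1) for $v=1-f+\eta$. Then $F=(1-V)_+$ satisfies $AF\ge Bf-\eta$ and $\mathbb E_{q_0A}F\le\sqrt{2\eta/p}$.*

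*Proof.* First, $AF\ge1-AV\ge1-Bv=Bf-\eta$.

By convexity in $f$, we have $v^{-p}\le1+f\eta^{-p}$. Under the reference law, (1) therefore gives $\mathbb EV^{-p}\le1+\eta$ and $\mathbb EV\le1+\eta$. By Taylor's theorem,
$$t^{-p}+pt-p-1\ge\tfrac12p(p+1)(1-t)_+^2\qquad(t>0).$$
Taking $t=V$ yields $\mathbb EF^2\le2\eta/p$. ∎

### S-II. Proof of Theorem 4

**Lemma 4 (One sentence).** *For every rewriting kernel $K$, every $q$, and $0\le\alpha_0<\alpha<1$,*
$$\Delta_p(qW_\alpha\|h)\ge\frac{\varphi_p(\alpha)}{\varphi_p(\alpha_0)}\,\Delta_p(qW_{\alpha_0}\|h).$$

*Proof.* Let $\kappa=\varphi_p(\alpha)/\varphi_p(\alpha_0)$ and $\beta_0=1-\alpha_0$. Since $\varphi_p$ is convex and vanishes at $1$, we have $\kappa\le\beta/\beta_0\le1$. Consider
$$G(t)=\varphi_p(\alpha+\beta t)-\kappa\,\varphi_p(\alpha_0+\beta_0t),\qquad t\ge0 .$$
Then $G(0)=G(1)=G'(1)=0$. By Rolle's theorem, $G''(t_0)=0$ for some $t_0\in(0,1)$. The sign of $G''(t)$ is that of
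$$\beta^2\Big(\frac{\alpha_0+\beta_0t}{\alpha+\beta t}\Big)^{2-s}-\kappa\beta_0^2,$$
which is strictly increasing in $t$. Thus $G$ is convex on $[t_0,\infty)$, where it is nonnegative because $G(1)=G'(1)=0$. It is concave on $[0,t_0]$ with nonnegative endpoint values. So $G\ge0$, that is,
$$(\alpha+\beta t)^s\le c_0+c_1t+\kappa(\alpha_0+\beta_0t)^s . \tag{3}$$
Here $c_0=\alpha^s-\kappa\alpha_0^s\ge0$ and $c_1=s(\beta-\kappa\beta_0)\ge0$. Equality at $t=1$ gives $c_0+c_1=1-\kappa$.

Put $r=q/h$, $g=qK/h$ and $w=q\mu/d$. Then $g(y)=\sum_u\mu(u\mid y)w(u)$, and $g(y)=0$ implies $r(y)=0$. Jensen's inequality gives $\mathbb E_hg^s\le1$ and
$$\sum_{y:\,q(y)>0}q(y)g(y)^{s-1}\le\sum_{u:\,w(u)>0}(q\mu)(u)\,w(u)^{s-1}=\mathbb E_dw^s\le1 .$$
Where $g>0$, apply (3) at $t=r/g$ and multiply by $g^s$. Averaging under $h$ gives
$$\mathbb E_h(\alpha g+\beta r)^s\le1-\kappa+\kappa\,\mathbb E_h(\alpha_0g+\beta_0r)^s,$$
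which is the claim. ∎

To prove Theorem 4, take $q_0=h$ and $A=W_\alpha$. Let $B$ be $W_{\alpha_0}$ followed by the $\gamma$-oracle. Lemma 4 verifies the hypothesis of Lemma 1, and Lemmas 2 and 3 give (2). ∎

### S-III. Proof of Theorem 1

We use a standard fact about locating one unusual observation.

**Lemma 5 (Scan).** *Consider $J_L$ independent observations. Under the null, all have law $P_L$. Under the alternative, one uniformly chosen observation has law $Q_L\ll P_L$. Suppose that $\ell=\ln(dQ_L/dP_L)$ satisfies $\ell/L\to I$ in $Q_L$-probability.*

*(a) The test $\max_i\ell_i\ge\tau L$ has FPR at most $J_Le^{-\tau L}$. If $\tau<I$, its power tends to $1$ uniformly over the position.*

*(b) If $\liminf L^{-1}\ln J_L>I$, the total variation distance between the two hypotheses tends to $0$.*

*Proof.* Part (a) follows from Markov's inequality and a union bound.

For (b), choose $\tau$ strictly between $I$ and the lower limit. The likelihood ratio is $\Lambda=J_L^{-1}\sum_ie^{\ell_i}$. Let $\bar\Lambda$ keep only the terms with $\ell_i\le\tau L$. Under the null, $\mathbb E\bar\Lambda=Q_L(\ell\le\tau L)\to1$ and $\operatorname{Var}\bar\Lambda\le e^{\tau L}/J_L\to0$. Since $\Lambda\ge\bar\Lambda$ and $\mathbb E\Lambda=1$, we get $\mathbb E|\Lambda-1|\to0$. ∎

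*Achievability.* Let $p\ge1$ and $\theta=1/(1+p)$. For $0\le x\le1/h_{\min}$,
$$0\le\varphi(x)-\varphi_p(x)=\frac{x(x^{-\theta}-1+\theta\ln x)}\theta\le\frac\theta2\max(x,\sqrt x)\ln^2x\le C_h\theta\,\varphi(x).$$
The last step holds because $\max(x,\sqrt x)\ln^2x/\varphi(x)$ extends continuously to this compact interval. Hence, for large $p$ and all $q$,
$$\Delta_p(qW\|h)\ge(1-C_h\theta)\,D(qW\|h)\ge(1-C_h\theta)\,\gamma^*\Delta_p(q\|h).$$
If $\gamma<\gamma^*$, fix $p$ with $(1-C_h\theta)\gamma^*\ge\gamma$. Lemmas 1–3 then give (2), so the oracle is dispensable.

*Converse.* We argue for general channels $A$ and $B$, for reuse in Section S-V. Suppose that
$$D(qA\|q_0A)<R<D(qB\|q_0B) \tag{4}$$
for some $q$ and $R$. Take a text with $\lceil e^{RL}\rceil$ segments of $L$ inputs each. Let the machine draw one uniformly chosen segment from $q^{\otimes L}$ and the others from $q_0^{\otimes L}$.

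By Lemma 5(a) and the law of large numbers, a detector reading $B$ has vanishing FPR and average power tending to $1$. By Lemma 5(b), every detector reading $A$ with vanishing FPR has vanishing average power. So $B$ is not dispensable. If $\gamma>\gamma^*$, then (4) holds with $A=W$ and with $B$ the $\gamma$-oracle.

*Value of the rate.* The case $\alpha=0$ is trivial. Otherwise, taking $\alpha_0=0$ and $p\to\infty$ in Lemma 4 gives $\gamma^*\ge\varphi(\alpha)$.

For replacement, put $\delta=h_{\min}\le1/2$. Let $q$ be $h$ conditioned to avoid one sentence of probability $\delta$. Then $D(q\|h)=-\ln(1-\delta)\ge\delta$. Using $\varphi(1+t)\le t^2/2$ for $t\ge0$, and $\varphi(\alpha)\ge\beta^2/2$, we get
$$D(qW_\alpha\|h)=\delta\varphi(\alpha)+(1-\delta)\varphi\Big(1+\frac{\beta\delta}{1-\delta}\Big)\le\delta\varphi(\alpha)+\beta^2\delta^2\le\delta(1+2\delta)\varphi(\alpha).\qquad∎$$

### S-IV. Proof of Theorem 2

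*Parts 1 and 2.* Given a detector on $k$ sentences, let $f$ apply it to the first $k$ sentences shown by the oracle. If fewer are shown, let $f=0$. We apply Theorem 4 and average over $\mathbf x\sim m^{\otimes n}$.

For part 1, majority voting makes both errors at most $10^{-8}$ with $k=O(n(0))$ pure sentences. Take $p=1$, $\alpha_0=0$ and $\gamma=(1-\sqrt\alpha)^2\ge\beta^2/4$. With $n=O(k/\gamma)$, the oracle shows at least $k$ sentences with probability at least $0.9$. By (2), the risk is below $1/3$.

For part 2, fix $p$ so large that $\gamma=\varphi_p(\alpha)/\varphi_p(\alpha_0)$ exceeds $1/c$. With probability tending to $1$, the oracle shows at least $k_j$ of the $\lceil ck_j\rceil$ sentences. So (2) gives vanishing risk.

*Part 3, necessity.* Part 2 shows that $\varphi N$ is nonincreasing.

For the other condition, let $\alpha_0<\alpha$ and $\beta_0=1-\alpha_0$. A text at proportion $\alpha$ can be simulated from one at proportion $\alpha_0$. At each step, copy the next unused sentence with probability $\beta/\beta_0$, and otherwise draw from $h$. This preserves the human law. With probability tending to $1$, it uses $(\beta/\beta_0+o(1))n$ sentences to produce $n$. Hence $\beta_0N(\alpha_0)\le\beta N(\alpha)$.

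*Part 3, sufficiency.* The two monotonicity conditions imply that $N$ is continuous. Let $\alpha_1,\alpha_2,\dots$ be dense in $[0,1)$, and put
$$a_i=N(\alpha_i)\varphi(\alpha_i),\qquad b_i=N(\alpha_i)(1-\alpha_i).$$
The $L$-th problem has scale $t$. Its sentence space contains one filler sentence and, for each $i\le L$:

- a group $\mathcal U_i$ of $\lceil e^{a_iL}\rceil$ sentences, each with human probability $L/t$;
- a group $\mathcal O_i$ of $\lceil e^{b_iL}\rceil$ sentences, each with human probability $1/(t\ln L)$.

A generator of type $i$ never uses one sentence of $\mathcal U_i$, and it multiplies the probability of one sentence of $\mathcal O_i$ by $L$. The filler carries the remaining mass. The family contains all such generators for all $i\le L$. Choose $t\ge L^3$ so large that the filler always has mass at least $1/2$.

We may give the text a Poisson length of mean $ct$. Indeed, Poisson and fixed lengths simulate each other with probability tending to $1$, after an arbitrarily small change in $c$. The sentence counts are then independent Poisson variables.

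If a count has mean $\lambda$ under the null and $\lambda\rho$ under the alternative, its log-likelihood ratio has mean $\lambda\varphi(\rho)$ and variance $\lambda\rho\ln^2\rho$ under the alternative. At proportion $\alpha$, this gives the following limits in Lemma 5.

- For the unused sentence, $\lambda=cL$ and $\rho=\alpha$, so $I=c\varphi(\alpha)$.
- For the overused sentence, $\lambda=c/\ln L$ and $\rho=\alpha+\beta L$, so $I=c\beta$.

In both cases the variance is $o(L^2)$. The mean count of the filler changes by $O(L)$, which contributes divergence $O(L^2/t)\to0$.

Suppose $c<N(\alpha)$. By continuity, some fixed $i$ has $c\varphi(\alpha)<a_i$ and $c\beta<b_i$. Draw a generator of type $i$ uniformly. The counts in $\mathcal U_i$, the counts in $\mathcal O_i$ and the filler count remain independent, and all other counts keep their null law. By Lemma 5(b), the total variation distance from the null tends to $0$. So the risk tends to $1$.

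Suppose $c>c'>N(\alpha)$. For each $i\le L$, we scan one group.

- If $\alpha_i\ge\alpha$, then $a_i\le N(\alpha)\varphi(\alpha)$. Scan $\mathcal U_i$ with $\tau=c'\varphi(\alpha)$.
- If $\alpha_i<\alpha$, then $b_i\le N(\alpha)\beta$. Scan $\mathcal O_i$ with $\tau=c'\beta$.

Since $\varphi(\alpha)\le\beta$, the total FPR is at most $2Le^{-(c'-N(\alpha))\varphi(\alpha)L}\to0$. The laws of the two altered counts do not depend on the generator, so the power tends to $1$ uniformly. ∎

### S-V. Proof of Theorem 3

*Achievability.* Fix $p$ so that $\kappa=\varphi_p(\alpha)$ satisfies $\gamma\le\kappa^3/9$. Let $\mathbf y$ be the mixed text. With the human chain as reference law, consider five channels on the input $\mathbf x$.

- $A_0$ shows $\mathbf y$.
- $A_1$ shows all odd $y_i$, and shows each even $x_i$ independently with probability $\kappa$.
- $A_2$ is like $A_1$, but shows an odd $y_i$ only if all its neighbors are shown. Call this set of odd positions $O$.
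- $A_3$ is like $A_2$, but for $i\in O$ it shows $x_i$ independently with probability $\kappa$, in place of $y_i$.
- $A_4$ is the $\gamma$-oracle.

To prove $A_0\succeq A_1$, fix the odd $y_i$. The second pass then acts on the even $x_i$ by independent replacement channels, whose human laws $h_i$ are determined by the odd $y_i$. The first pass preserves the human law. So, under that law and given the odd $y_i$, the even $x_i$ are independent with these same laws $h_i$. Apply Lemmas 4, 1 and 2 for each value of the odd $y_i$, and average (1).

Next, $A_1\succeq A_2$ by Lemma 2.

To prove $A_2\succeq A_3$, fix the shown even positions and their sentences. For $i\in O$, the first pass acts by replacement with a law $h_i$ determined by shown sentences. By the Markov property, under the human law the $x_i$ with $i\in O$ are conditionally independent with these laws. The same three lemmas apply.

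To prove $A_3\succeq A_4$, give each even position three independent coins of bias $\kappa/3$: one for itself and one for each neighbor. At least one succeeds with probability at most $\kappa$. We can therefore couple them, independently across positions, so that any success implies that the position is shown.

Mark an even position if its own coin succeeds. Mark an odd position if its coin of bias $\kappa$ from $A_3$ succeeds, together with the coins that its neighbors assign to it. The marks use disjoint coins, so they are independent. Each has probability at least $\kappa^3/9$, and every marked position is shown by $A_3$. Thinning the marks to probability $\gamma$ therefore simulates $A_4$ from $A_3$.

By transitivity $A_0\succeq A_4$, and Lemma 3 completes this direction.

*Converse.* Let the human text consist of independent blocks $(x_1,\dots,x_4)\in\{0,1\}^4$ with the following law $q_0$. The bit $x_1$ is fair and independent of the rest. The bit $x_3$ equals $1$ with probability $1/3$. Given $x_3$, the bits $x_2$ and $x_4$ are independent copies of it, each flipped with probability $1/3$. This is a Markov chain with positive probabilities, and both rewriting and the oracle act block by block. Call the two block channels $A$ and $B$.

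The $K_i$ are orthogonal projections in $L^2(q_0)$, and $K_2$ commutes with $K_4$. Put
$$g=x_3,\qquad w=(I-K_2)(I-K_4)K_3g,\qquad u=(I-\alpha K_3)w .$$
The function $K_3g$ equals $1/9$, $1/3$ and $2/3$ when $x_2+x_4$ equals $0$, $1$ and $2$. It is not a sum of a function of $x_2$ and a function of $x_4$, so $w\ne0$.

Since $u$ has mean zero, $q=(1+\varepsilon u)q_0$ is a law for small $\varepsilon>0$. We have $(\beta I+\alpha K_3)(I-\alpha K_3)=\beta I$ and $K_2w=K_4w=0$. Hence $qA=(1+\varepsilon\beta^3w)q_0$, and
$$D(qA\|q_0A)=\tfrac12\varepsilon^2\beta^6\|w\|^2+o(\varepsilon^2).$$
On the other hand, $\langle g,u\rangle=-\alpha\langle K_3g,w\rangle=-\alpha\|w\|^2$ and $\|g\|\le1$. So $\|\mathbb E[u\mid x_3]\|\ge\alpha\|w\|^2$. Looking only at position 3 gives
$$D(qB\|q_0B)\ge\tfrac12\varepsilon^2\gamma\alpha^2\|w\|^4+o(\varepsilon^2).$$
Thus (4) holds for small $\varepsilon$ whenever $\gamma>\beta^6/(\alpha^2\|w\|^2)$. ∎

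### S-VI. Proof of Theorem 5

*Part 1.* Let $T_t$ be the semigroup that resamples each sentence from $h$ at rate $1$. It is reversible under $h^{\otimes n}$. Rota's theorem [17], combined with Doob's inequality, gives $\|\sup_{t\ge0}|T_tF|\|_2\le2\|F\|_2$ for every reversible Markov semigroup on a finite set.

Declare "machine" if $\sup_tT_tF>1/2$. The FPR is at most $16\,\mathbb EF^2\le16a$. For an IID text of proportion $\alpha'\le\alpha$, put $\beta'=1-\alpha'$ and choose $t$ with $e^{-t}=\beta/\beta'$. Then $\mathbb E(1-T_tF)\le b$, so the miss probability is at most $2b$.

Now apply this test to $n$ of the $n'$ sentences, chosen uniformly in random order. Suppose that exactly $\alpha'n'$ sentences follow $h$. The case $\alpha'=0$ is already covered. Otherwise, the pattern of sources is that of the first $n$ of $n'$ independent Bernoulli$(\alpha')$ variables, conditioned on their total. Its density with respect to the IID pattern is at most
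$$\frac{\max_i\Pr(\mathrm{Bin}(n'-n,\alpha')=i)}{\Pr(\mathrm{Bin}(n',\alpha')=\alpha'n')}\le\sqrt{\frac{\pi}{8(n'-n)\alpha'\beta'}}\,\sqrt{8n'\alpha'\beta'}=\sqrt{\frac{\pi n'}{n'-n}} .$$
The denominator is bounded by [18, Lemma 17.5.1]. The numerator is bounded by Fourier inversion, using $|\beta'+\alpha'e^{\mathrm iz}|\le e^{-2\alpha'\beta'z^2/\pi^2}$ for $|z|\le\pi$. This proves part 1.

*Part 2.* For each $i\le n$, draw a fair label. Let $X_i$ be the $i$-th test sentence if the label is $1$, and the $i$-th reference sentence otherwise.

Under the alternative, let $\xi_i$ indicate that $X_i$ came from $m$. Then $\xi_i$ is Bernoulli$(z_0)$ with $z_0=\beta/2$. Given $(X_i,\xi_i)$, the label is the output of the channel $A$ that sends $1$ to $1$, and sends $0$ to $1$ with probability $\alpha/(1+\alpha)$. Under the null, the same description holds with $\xi_i\sim\text{Bernoulli}(z_0)$ independent of $X_i\sim h$.

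Let $B$ reveal $\xi_i$ with probability $\gamma=\beta/16$. Take $p=1$, $q_0=\text{Bernoulli}(z_0)$ and $q=\text{Bernoulli}(z)$. Since $\mathrm{TV}^2\le\Delta_1\le\chi^2$,
$$\Delta_1(qA\|q_0A)\ge\frac{(z-z_0)^2}{4}\ge\frac{\gamma(z-z_0)^2}{z_0(1-z_0)}\ge\Delta_1(qB\|q_0B).$$
So $A\succeq B$.

Define a test on the $X_i$ and the revealed $\xi_i$ as follows. For each value of $\xi$, take the first $Rk$ sentences revealed to have that value, and average $f$ over $R$ disjoint groups of $k$. Declare "machine" if the average for $\xi=1$ exceeds the other by at least $1/6$. If there are too few sentences, declare "human".

By Hoeffding's inequality, the FPR is at most $a=e^{-R/72}\le\epsilon^4/16$ for every $h$. Each revealed count has mean at least $n\beta^2/32\ge2Rk$. By Chernoff's and Hoeffding's inequalities, the miss probability is at most $2e^{-Rk/4}+a\le3a$.

For each fixed $(X_1,\dots,X_n)$, apply Lemma 2 in the coordinates $\xi_i$ to the score of this test from Lemma 3. The construction involves neither $h$ nor $m$, and averaging over the $X_i$ gives (1) for every $h$. Lemma 3 yields FPR at most $\sqrt2\,a^{1/4}\le\epsilon$ and miss probability at most $3a+\sqrt a\le\epsilon$. ∎
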